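\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\tf}{\tau_{\mathrm{fin}}}
\newcommand{\tu}{\tau_{\mathrm{uni}}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Generating matrices and first entries]
{Generating Matrices and the First Entries of Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A general sum of $r$ symmetric rank one tensors on $\C^{n+1}$ is determined by its first $r$ entries together with a generating matrix. We ask how many entries, taken in the graded lexicographic order, determine the generating matrix itself. (The order of the tensor is assumed large enough for these entries to exist.) For $n\ge2$ and $r\ge 6(n+1)^2$ the answer is exactly $r(n+1)+1$. The first $r(n+1)$ entries then leave finitely many possibilities, and at least two. For these ranks, this extends the theorems of Alexander--Hirschowitz, Chiantini--Ottaviani--Vannieuwenhoven and Galuppi--Mella from complete spaces of forms to lex segments. We also find the exact answer for $2\le r\le n+1$, and show for all $n$ and $r$ that $r(n+1)+\binom n2$ entries leave finitely many possibilities. If the entries of each degree are listed in the reverse lexicographic order instead, the number needed can exceed $r(n+1)$ by an arbitrarily large factor.
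\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $n$ and $m$. A symmetric tensor $\F\in\mathtt{S}^m(\C^{n+1})$ has one entry $\F_\alpha$ for each monomial $x^\alpha$ in $x_1,\dots,x_n$ of degree at most $m$. A decomposition of length $r$,
\begin{equation}\label{eq:dec}
\F=\lambda_1(1,v_1)^{\otimes m}+\cdots+\lambda_r(1,v_r)^{\otimes m},
\qquad \lambda_i\in\C,\ v_i\in\C^n,
\end{equation}
amounts to the equations $\F_\alpha=\sum_i\lambda_iv_i^\alpha$, whose right sides do not involve $m$. We list the monomials, and with them the entries, in the graded lexicographic order
\begin{equation}\label{eq:order}
1,\ x_1,\dots,x_n,\ x_1^2,\ x_1x_2,\dots,x_1x_n,\ x_2^2,\dots,x_n^2,\ x_1^3,\ \dots
\end{equation}
Let $\mathbb{A}_M$ be the set of the first $M$ monomials. Whenever we speak of the first $M$ entries, $m$ is large enough for them to exist.

\subsection{Generating matrices}

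Nie \cite{Nie} encodes \eqref{eq:dec} as follows. Let $\mathbb{B}_0=\mathbb{A}_r$ and $\mathbb{B}_1=(\bigcup_i x_i\mathbb{B}_0)\setminus\mathbb{B}_0$. For general $v_1,\dots,v_r$ there is a unique matrix $G$ such that the polynomials
\[
\sum_{x^\beta\in\mathbb{B}_0}G(\beta,\alpha)x^\beta-x^\alpha\qquad(x^\alpha\in\mathbb{B}_1)
\]
have the common zeros $v_1,\dots,v_r$. It is the \emph{generating matrix} of the decomposition. These polynomials give recurrences that produce every entry of $\F$ from the first $r$ entries \cite[\S3.1]{Nie}.

The recurrences start from only $r$ entries, but in \cite{Nie} the matrix $G$ is computed from the whole tensor. How many of the first entries are needed to determine $G$? Once the first $r$ entries are known, knowing $G$ is the same as knowing \eqref{eq:dec} up to the order of the terms. So the question concerns the map
\[
\Phi_M:(\C\times\C^n)^r\to\C^M,\qquad
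(\lambda_i,v_i)_{i=1}^r\mapsto\Big(\sum_{i=1}^r\lambda_iv_i^\alpha\Big)_{x^\alpha\in\mathbb{A}_M}.
\]

\begin{defi}
Let $\tf(n,r)$ be the least $M$ such that the fiber of $\Phi_M$ through a general tuple is finite. Let $\tu(n,r)$ be the least $M$ such that this fiber consists only of the permutations of the tuple.
\end{defi}

Counting parameters gives $r(n+1)\le\tf\le\tu$. If $M\ge\tu$, then $G$ and all the entries of $\F$ are rational functions of the first $M$ entries.

\begin{exm}\label{ex:nie}
The tensor in \cite[Example~1.2]{Nie} has $n=2$, $m=r=3$ and the entries
$7,-3,9,13,20,19,-27,6,6,45$.
The first nine fill the two slices
\[
A_0=\begin{pmatrix}7&-3&9\\-3&13&20\\9&20&19\end{pmatrix},\qquad
A_1=\begin{pmatrix}-3&13&20\\13&-27&6\\20&6&6\end{pmatrix}.
\]
The matrix $A_1A_0^{-1}$ has distinct eigenvalues, and its eigenvectors $(1,-2,-1)$, $(1,1,2)$, $(1,2,-2)$ are the vectors $(1,v_i)$. Thus nine entries determine $G$, and they force the tenth entry to be $45$.
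\end{exm}

\subsection{Existing work}

For $n=1$, the methods of Prony and Sylvester give $\tf=\tu=2r$. For $n\ge2$, sharp results are known when $M=\binom{n+m}{m}$ with $m\ge3$, that is, when all the entries up to some degree are used.
\begin{itemize}
\item If $r(n+1)\le M$, the general fiber is finite, with a few exceptions. This is due to Alexander and Hirschowitz \cite{AH}.
\item If $r(n+1)<M$, the decomposition is unique, with three exceptions. This is due to Chiantini, Ottaviani and Vannieuwenhoven \cite{COV}, who completed the work in \cite{Bal,CC,Mel}.
\item If $r(n+1)=M$, the decomposition is unique only for $(n,m)=(2,5),(3,3)$. This is due to Galuppi and Mella \cite{GM}.
\end{itemize}
These theorems bound $\tf$ and $\tu$ by the next binomial coefficient, which can exceed $r(n+1)$ by a factor of up to $(n+m)/m$.

Two general methods come close to the other values of $M$. The toric criterion of Laface, Massarenti and Rischter \cite{LMR} loses as many monomials as have their exponents on a common hyperplane. For $n\gg m$ these are most of $\mathbb{A}_M$. Blomenhofer and Casarotti \cite{BC}, extending an argument of {\AA}dlandsvik \cite{Adl}, prove nondefectivity up to a small loss. They need the ambient space to be an irreducible representation, which is not available here.

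If the entries may be chosen freely, Cuyt and Lee \cite{CL} showed that $r(n+1)$ of them suffice, but their choice reaches the degree $2r-1$. The first entries have the lowest possible degrees. We know of no earlier study of $\tf$ and $\tu$.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}: if $n\ge2$ and $r\ge6(n+1)^2$, then
\[
\tf(n,r)=r(n+1),\qquad \tu(n,r)=r(n+1)+1.
\]
For these ranks, the three statements in the list above therefore hold for every $M$, with no exceptions. We also prove the following.
\begin{itemize}
\item For all $n$ and $r$, we have $\tf\le r(n+1)+\binom n2$ and $\tu\le(r+1)(n+1)+\binom n2$ (Theorem~\ref{thm:all}).
\item For $2\le r\le n+1$, we have $\tf=\tu=r(n+1)+\binom n2-\binom{r-1}2$ (Theorem~\ref{thm:low}). In particular, the preceding bound on $\tf$ is attained at $r=2$.
\item The order \eqref{eq:order} matters. The analogous numbers for the graded reverse lexicographic listing are not bounded by any constant multiple of $r(n+1)$ (Example~\ref{ex:revlex}).
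\end{itemize}
For $n+1<r<6(n+1)^2$ we do not determine the exact values in general.

The proof has three parts. First, we adapt the stationarity argument of \cite{Adl,BC} to lex segments, using a deformation in place of irreducibility (\S\ref{ss:all}). This leaves an error of order $n^2$. Second, we remove the error by the differential Horace method of \cite{AH}, which reduces the problem to a complete space of forms of lower degree (\S\ref{ss:quartic}, \S\ref{ss:red}). Third, we study the nodes and the degree of the resulting linear system (\S\ref{ss:high}).

\section{Preliminaries}

\noindent\textbf{Notation.}
Let $S_d$ be the space of forms of degree $d$ in $x_0,\dots,x_n$. Let $T_d\subseteq S_d$ be the space of forms in $x_1,\dots,x_n$, and $t_d=\dim T_d$. We identify $\C^n$ with the chart $x_0=1$ of $\PP^n$.

A finite set $P\subset\PP^n$ gives lists of linear conditions on a form $f$. The list $P$ requires $f$ to vanish on $P$. The list $2P$, the \emph{double points}, requires the $n+1$ partial derivatives of $f$ to vanish on $P$. If $P$ lies in a hyperplane $H$, the list $2_HP$ requires the $n$ partial derivatives of $f|_H$ to vanish on $P$. Lists are joined by the sign $+$. For a space $V$ of forms, $V(\mathcal C)$ is the subspace satisfying the list $\mathcal C$. We call $\mathcal C$ \emph{independent} on $V$ if the codimension of $V(\mathcal C)$ equals the number of conditions. A \emph{node} of $f$ is a singular point of $\{f=0\}$ at which the affine Hessian is nonsingular.

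\subsection{Lex segments}

A \emph{lex segment} in $S_d$ is the span of an initial part of the list
$x_0^d,\ x_0^{d-1}x_1,\dots,x_n^d$
of monomials in decreasing lexicographic order. Lex segments are stable under the group $B$ of invertible substitutions $x_i\mapsto\sum_{l\le i}b_{il}x_l$. Every $B$-stable subspace is spanned by monomials, and if it contains a monomial $\nu x_i$, then it contains $\nu x_l$ for $l<i$. If $V$ is a lex segment, so are $V|_{x_0=0}$, $V|_{x_n=0}$ and $\{g:x_ng\in V\}$.

Homogenizing $\mathbb{A}_M$ to degree $m$ gives the lex segment $W\subseteq S_m$ of dimension $M$. Then $\Phi_M=\sum_i\lambda_i\ev_{v_i}\in W^*$, where $\ev_v$ is evaluation at $(1,v)$. Let $Z=\{v_1,\dots,v_r\}$. If all $\lambda_i\ne0$, the image of the differential of $\Phi_M$ is the annihilator of $W(2Z)$. This is Terracini's lemma, and it gives
\begin{equation}\label{eq:terr}
\tf(n,r)\le M\iff\text{$r$ general double points are independent on $W$.}
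\end{equation}

\subsection{Complete spaces of forms}

In this subsection $Z\subset\PP^n$ is a set of $k$ general points.

\begin{theorem}[\cite{AH}]\label{thm:AH}
Let $d\ge5$, or let $d\ge3$ and $n\ge5$. Then
\[
\dim S_d(2Z)=\max\{0,\ \dim S_d-k(n+1)\}.
\]
\end{theorem}

\begin{theorem}[\cite{Bal} for $n\ge3$, \cite{CC} for $n=2$; see {\cite[\S1]{COV}}]\label{thm:node}
Let $n\ge2$, $d\ge4$, $(n,d)\ne(2,6),(3,4)$ and $k(n+1)<\dim S_d$. Then a general member of $S_d(2Z)$ has a node at each point of $Z$ and no other singular point.
\end{theorem}

The next lemma describes the effect of general simple points.

\begin{lemma}\label{lem:cut}
Let $H\subseteq\PP^n$ be a linear space, and let $L$ be a space of forms in which no nonzero member vanishes on $H$. Let $P$ consist of $j\le\dim L$ general points of $H$. Then $P$ is independent on $L$. If $j<\dim L$ and $C\subsetneq L$ is a given Zariski closed cone, then $L(P)\not\subseteq C$.
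\end{lemma}

\begin{proof}
Evaluation at a general point of $H$ is not identically zero on any nonzero component of a closed cone in $L$. So each point of $P$ lowers the dimension of such a cone, until it becomes zero. Apply this to $L$ and to $C$.
\end{proof}

For cubics we need a variant of \cite[Theorem~4.1]{Mel}.

\begin{lemma}\label{lem:cubic}
Let $n\ge6$ and $k-1\le(n+1)(n+2)/6$. Then some member of $S_3(2Z)$ has a node at any chosen point of $Z$.
\end{lemma}

\begin{proof}
Put the chosen point at $(1,0,\dots,0)$, and write the others as $(a_i,p_i)$ with $p_i\in\C^n$. Since $k-1<t_2$, Lemma~\ref{lem:cut} gives a nondegenerate $q\in T_2$ vanishing at all $p_i$. Since $n(k-1)\le t_3$, Theorem~\ref{thm:AH} gives $c\in T_3$ with $\nabla c(p_i)=-a_i\nabla q(p_i)$ for all $i$. Take $x_0q+c$.
\end{proof}

We also use the trisecant lemma (see \cite{CC}): if $Y\subset\PP^N$ is irreducible and nondegenerate, the span of $k\le N-\dim Y$ general points of $Y$ meets $Y$ only in these points.

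\subsection{A degeneration}

The following is the differential Horace method of \cite{AH}, in a form that records the limiting space.

\begin{lemma}\label{lem:horace}
Let $V\subseteq S_d$ be spanned by monomials, with $d\ge2$. Let $y$ be one of the variables and $H=\{y=0\}$. Write $V=V_0\oplus yV_1$, where $V_0$ does not involve $y$. Let $P,Q\subset H$ and $X\subset\PP^n\setminus H$ be finite sets, and let $\mathcal C$ be a list of conditions that depend only on $f|_H$. Suppose that
\begin{itemize}
\item[(i)] $\mathcal C+2_HP+Q$ consists of $\dim V_0$ independent conditions on $V_0$;
\item[(ii)] $P+2_HQ+2X$ is independent on $V_1$.
\end{itemize}
Then there are sets $Q_\epsilon\to Q$ such that $\mathcal C+2P+2Q_\epsilon+2X$ is independent on $V$ for small $\epsilon\ne0$, and
\[
\lim_{\epsilon\to0}V(\mathcal C+2P+2Q_\epsilon+2X)=y\,V_1(P+2_HQ+2X).
\]
\end{lemma}

\begin{proof}
Represent $q\in Q$ by a vector, and obtain $q_\epsilon$ by changing its $y$-coordinate to $\epsilon$. Write $f=\epsilon f_0+yg$ with $f_0\in V_0$ and $g\in V_1$. For $\epsilon\neq0$, the conditions $\mathcal C+2P$ say that $f_0$ satisfies $\mathcal C+2_HP$ and $g$ satisfies $P$. The conditions $2q_\epsilon$ say that
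\[
\partial_if_0(q)+\partial_ig(q_\epsilon)=0\quad(x_i\ne y),\qquad
g(q_\epsilon)+\epsilon\,\partial_yg(q_\epsilon)=0 .
\]
Together with $2X$, these form a linear system in $(f_0,g)$ whose matrix is polynomial in $\epsilon$.

Put $\epsilon=0$. Euler's identity and the displayed equations give $f_0(q)=0$. So $f_0=0$ by (i), and the remaining equations say that $g\in V_1(P+2_HQ+2X)$. By (i) and (ii), the codimension of this solution space equals the number of equations. Hence the matrix has full row rank for all small $\epsilon$, and its kernel varies continuously.
\end{proof}

\section{Properties of lex segments}

\subsection{A bound for all ranks}\label{ss:all}

Let $V\subseteq S_d$ be a lex segment, with $d\ge1$. Let $\ell_k=\dim V(2Z)$ for $k$ general points $Z$, and let $c_k=\ell_k-\ell_{k+1}$.

\begin{lemma}\label{lem:stat}
We have $n+1\ge c_0\ge c_1\ge\cdots$, and $c_k=0$ only if $\ell_k=0$. If $1\le c_k\le n$, then $c_{k+1}<c_k$.
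\end{lemma}

\begin{proof}
Regard $Z$ as a $k$-tuple of vectors in $\C^{n+1}$. The spaces $V(2Z)$ form a vector bundle over the open set $\Omega$ on which their dimension is $\ell_k$. For a space $L$ of forms and $v\in\C^{n+1}$, let
\[
K(L,v)=\{\xi\in\C^{n+1}:\partial_\xi f(v)=0\text{ for all }f\in L\}.
\]
For general $(Z,v)$, the codimension of $K(V(2Z),v)$ is $c_k$. This gives the first sentence.

Suppose that $1\le c_k=c_{k+1}\le n$. Then, for general $(Z,z,v)$,
\begin{equation}\label{eq:stat}
K(V(2Z),v)=K(V(2Z+2z),v).
\end{equation}
As in \cite{Adl,BC}, it follows by symmetry that the left side does not change when one point of $Z$ is replaced by $z$. After $k$ such replacements we see that it does not depend on the general tuple $Z$. It therefore equals $K(U,v)$, where $U=\sum_{Z\in\Omega}V(2Z)$. Here we use that, by continuity, every dense subset of $\Omega$ gives the same sum.

The space $U$ is nonzero and $B$-stable. Let $x_j$ be the last variable that occurs in it. Then $U$ contains $\nu x_0,\dots,\nu x_j$ for some monomial $\nu$, so $K(U,v)$ is the space $\xi_0=\dots=\xi_j=0$. Hence $j=c_k-1<n$. We shall find a member of $U$ that involves $x_{j+1}$, which is a contradiction.

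Fix a general $Z$. By \eqref{eq:stat}, the space $\partial_jV(2Z+2z)$ is nonzero. It is a proper subspace of $\partial_jV(2Z)$, because its members vanish at the general point $z$. So $\dim\partial_jV(2Z)\ge2$. We can thus choose $f\in V(2Z)$ with $\partial_jf\ne0$ in which the last monomial of $V$ does not occur. If a monomial $\mu$ of $f$ is divisible by $x_j$, then $x_{j+1}\mu/x_j$ comes immediately after $\mu$ in the lexicographic list. Hence $g=x_{j+1}\partial_jf$ is a nonzero member of $V$.

Let $E_\epsilon$ be the linear map given by $x_j\mapsto x_j+\epsilon x_{j+1}$. The form $f\circ E_\epsilon=f+\epsilon g+O(\epsilon^2)$ is singular on $Z_\epsilon=E_\epsilon^{-1}Z$. Since $Z_\epsilon\in\Omega$ for small $\epsilon$, there is also a holomorphic family
\[
f_\epsilon=f+\epsilon f'+O(\epsilon^2)\in V(2Z_\epsilon)\subseteq U .
\]
The form $(f_\epsilon-f\circ E_\epsilon)/\epsilon$ is singular on $Z_\epsilon$, so its limit $f'-g$ lies in $V(2Z)\subseteq U$. As $f'\in U$, we get $g\in U$.
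\end{proof}

\begin{cor}\label{cor:stat}
For every lex segment $V\subseteq S_d$ the following hold.
\begin{itemize}
\item[(i)] For some $u$, the conditions of $u$ general double points are independent on $V$, and $\dim V-u(n+1)\le\binom{n+1}2$.
\item[(ii)] If $k(n+1)\le\dim V-\binom n2$, then $k$ general double points are independent on $V$.
\item[(iii)] If $k(n+1)\ge\dim V+\binom n2$, then $\ell_k=0$.
\end{itemize}
\end{cor}

\begin{proof}
Let $u$ be the first index with $c_u\le n$. By Lemma~\ref{lem:stat}, $\ell_u=\sum_{k\ge u}c_k\le\binom{n+1}2$, which is (i). If $k>u$, then $\dim V-k(n+1)\le\binom{n+1}2-(n+1)<\binom n2$, which gives (ii). If $\ell_k>0$, then $c_k\ge1$, so those of $c_0,\dots,c_{k-1}$ that are at most $n$ are distinct and at least $2$. Hence $\dim V>\sum_{i<k}c_i\ge k(n+1)-\binom n2$, which gives (iii).
\end{proof}

\begin{theorem}\label{thm:all}
For all $n,r\ge1$,
\[
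\tf(n,r)\le r(n+1)+\binom n2,\qquad \tu(n,r)\le(r+1)(n+1)+\binom n2 .
\]
\end{theorem}

\begin{proof}
The first bound follows from \eqref{eq:terr} and Corollary~\ref{cor:stat}(ii).

For the second we use \cite[Theorem~1.5]{MM}. Let $Y\subset\PP^N$ be an irreducible nondegenerate $n$-fold with nondegenerate Gauss map, whose $(r+1)$-st secant variety has dimension $(r+1)n+r$. That theorem says that a general point of the $r$-th secant variety lies on only one $(r-1)$-plane spanned by $r$ points of $Y$.

Let $M=(r+1)(n+1)+\binom n2$, and let $Y\subset\PP^{M-1}$ be the closure of $\{[\ev_v]:v\in\C^n\}$. The secant dimension is right by the first bound. The Gauss map is nondegenerate because $\mathbb{A}_M$ contains all monomials of degree at most two. By the trisecant lemma, the unique plane determines the points $v_i$, and hence the $\lambda_i$.
\end{proof}

\subsection{Lex segments of quartics}\label{ss:quartic}

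\begin{prop}\label{prop:quartic}
Let $n\ge14$, and let $V\subseteq S_4$ be a lex segment containing $x_iS_3$ for $0\le i\le14$. Then $\lfloor\dim V/(n+1)\rfloor$ general double points are independent on $V$.
\end{prop}

\begin{proof}
We use induction on $n$. If $V=S_4$, and in particular if $n=14$, apply Theorem~\ref{thm:AH}. Otherwise let $k$ be the first index with $x_kS_3\not\subseteq V$, so that $15\le k\le n$. Take $y=x_n$ in the notation of Lemma~\ref{lem:horace}, and put $V_2=\{g:x_ng\in V_1\}$. Define integers $u,e,h,\delta$ by
\[
\dim V_0=un+e,\qquad \dim V=(u+e+h)(n+1)+\delta,
\]
with $0\le e<n$ and $0\le\delta\le n$. Then $\dim V_1=h(n+1)+ne+u+\delta$. Choose general sets $P,Q\subset H$ and $X\subset\PP^n$ of sizes $u,e,h$; the estimates below show that $h>0$. Hypothesis (i) of Lemma~\ref{lem:horace}, with $\mathcal C$ empty, holds by induction and Lemma~\ref{lem:cut}. It remains to check (ii).

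Sorting the monomials in $x_0,\dots,x_{n-1}$ by their first variable gives
\begin{gather*}
\sum_{i<k}\binom{n-i+2}3\le\dim V_0\le\sum_{i\le k}\binom{n-i+2}3,\\
\dim V_1-\dim V_2\ge b:=\sum_{i<k}\binom{n-i+1}2 .
\end{gather*}
In the upper bound, the last term is at most $1/15$ of the sum of the others. So $u\le\frac{16}{15}\cdot\frac{n+2}{3n}\,b\le0.41\,b$. Since $n-i\ge n(15-i)/15$ for $0\le i\le14$, we also have
\begin{equation}\label{eq:slices}
b\ge\frac{n^2}{2}\sum_{l=1}^{15}\frac{l^2}{15^2}\ge2.75\,n^2,\qquad
\sum_{i=0}^{14}\binom{n-i+2}3\ge\frac{n^3}{6}\sum_{l=1}^{15}\frac{l^3}{15^3}\ge0.71\,n^3 .
\end{equation}
It follows that
\begin{align*}
\dim V_1-(h+e)(n+1)&\ge u-e\ge0.71\,n^2-n\ge\tbinom n2,\\
h(n+1)-\dim V_2&\ge b-u-n^2\ge0.6\,n^2\ge\tbinom n2 .
\end{align*}

By the first inequality and Corollary~\ref{cor:stat}(ii), $h+e$ general double points are independent on $V_1$. Since $e\le n$, an element of $B$ moves $e$ of them into $H$. So $2X+2Q$, and hence $2X+2_HQ$, is independent on $V_1$. By the second inequality and Corollary~\ref{cor:stat}(iii), $V_2(2X)=0$. So no nonzero member of $V_1(2X)$ vanishes on $H$, and Lemma~\ref{lem:cut} gives (ii).
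\end{proof}

\subsection{Reduction to a complete space of forms}\label{ss:red}

From now on $H=\{x_0=0\}$.

\begin{prop}\label{prop:red}
Let $n\ge2$ and $M=N(n+1)+\delta\ge6(n+1)^3$, with $\delta\in\{1,n+1\}$. Let $m$ be the least integer with $M\le\dim S_m$, and let $W\subseteq S_m$ be the lex segment of dimension $M$. There are integers $d\ge3$, $h\ge1$ and $0\le e<n\le j$ with
\begin{equation}\label{eq:count}
\dim S_d=h(n+1)+ne+j+\delta,
\end{equation}
and with $d\ge11$ if $n=2$, such that the following hold for general sets $X\subset\PP^n$ and $Q,P\subset H$ of sizes $h,e,j$.
\begin{itemize}
\item[(a)] Put $k=h+e$ if $\delta=1$, and $k=h+e+1$ if $\delta=n+1$. Then $k$ general double points are independent on $S_d$, and some form singular at these points has a node at any chosen one.
\item[(b)] The space $L=S_d(2X+2_HQ)$ has dimension $j+\delta$, and no nonzero member of it vanishes on $H$.
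\item[(c)] The $\delta$-dimensional space $x_0^{m-d}L(P)$ is a limit of spaces $W(2Z)$, where $Z\supseteq X$, $|Z|=N$, and $2Z$ is independent on $W$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: the cases.}
We have $\dim S_5<6(n+1)^3$ for $5\le n\le20$, and $16\dim S_3\le6(n+1)^3$ for all $n\ge2$. Checking $n\le4$ directly, we find that one of the following holds.
\begin{itemize}
\item[(A)] $n=2$ and $m\ge13$; or $n\in\{3,4\}$ and $m\ge8$; or $n\ge5$ and $m\ge6$.
\item[(B)] $n\ge21$ and $m=5$.
\item[(C)] $n\ge21$, $m=4$, and $W\supseteq x_iS_3$ for $0\le i\le15$.
\end{itemize}
In all cases $W=W'\oplus x_0S_{m-1}$, where $W'\subseteq T_m$ is a lex segment in $n$ variables. We shall use the numbers
\[
\theta_l=t_l-\frac{t_{l+1}}n=\frac{l}{(l+1)!}\,(n-1)(n+1)(n+2)\cdots(n+l-1),
\]
which increase with $l$.

\smallskip
\emph{Step 2: the integers.}
In cases (A) and (B), Corollary~\ref{cor:stat}(i) for $W'$ gives $\dim W'=un+s$, where $0\le s\le\binom n2$ and $u$ general double points of $H$ are independent on $W'$. Put
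\[
d=m-2,\qquad t_{m-1}-u-ns=jn+e\quad(0\le e<n),\qquad h=N-u-s-j-e .
\]
Since $u\le t_m/n$, we have $jn+e\ge\theta_{m-1}-n\binom n2$. In case (C), put
\[
d=3,\qquad\dim W'=jn+e\quad(0\le e<n),\qquad h=N-j-e .
\]
In each case \eqref{eq:count} holds and $j\le t_{d+1}/n$. Since $ne+\delta\le n^2+1$, we get
\begin{equation}\label{eq:room}
h(n+1)-\dim S_{d-1}\ge\theta_d-n^2-1 .
\end{equation}

In case (A) we have
\begin{equation}\label{eq:A}
\theta_{m-1}\ge n^2(n+1)/2,\qquad\theta_{m-2}\ge n^2+1 .
\end{equation}
It is enough to check this for the least $m$. For $n=2,3,4$ the pair $(\theta_{m-1},\theta_{m-2})$ is then $(6,\,5.5)$, $(21,\,16)$, $(78.75,\,54)$. For $n\ge5$ the inequalities read
\[
(n-1)(n+2)(n+3)(n+4)\ge72n^2,\qquad(n^2-1)(n+2)(n+3)\ge30(n^2+1),
\]
and both hold. The first inequality in \eqref{eq:A} gives $jn+e\ge n^2$, so $j\ge n$.

In cases (B) and (C) we have $d=3$ and the stronger bound
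\begin{equation}\label{eq:j}
j\ge(n+1)(n+2)/3 .
\end{equation}
In case (B) it follows from $j>\theta_4/n-\binom n2-1$, because $n^4-20n^3-10n^2-55n-6\ge0$ for $n\ge21$. In case (C) it follows from $\dim W'\ge0.71\,n^3$, which holds by \eqref{eq:slices}.

\smallskip
\emph{Step 3: proof of (a) and (b).}
In case (A), \eqref{eq:room}, \eqref{eq:A} and Theorem~\ref{thm:AH} give $h\ge1$ and $S_{d-1}(2X)=0$. In cases (B) and (C),
\[
\theta_3=(n^2-1)(n+2)/8\ge n^2+1+\tbinom{n+1}2 .
\]
So \eqref{eq:room} gives $h\ge n+1$, and again $S_2(2X)=0$. This proves the second half of (b).

Since $j>e$, equation \eqref{eq:count} gives $k(n+1)<\dim S_d$. So Theorem~\ref{thm:AH} gives the independence in (a). In case (A), Theorem~\ref{thm:node} gives the node. In the other cases, \eqref{eq:count} and \eqref{eq:j} give
\[
(k-1)(n+1)\le\dim S_3-j\le(n+1)^2(n+2)/6,
\]
so Lemma~\ref{lem:cubic} gives the node. Any $e<n$ points lie on a hyperplane, so $X\cup Q$ is a general set up to a change of coordinates. Hence $2X+2_HQ$ is independent on $S_d$, and $\dim L=j+\delta$. By Lemma~\ref{lem:cut}, $P+2_HQ+2X$ is independent on $S_d$ as well.

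\smallskip
\emph{Step 4: proof of (c).}
In case (C), apply Lemma~\ref{lem:horace} to $W$ with $y=x_0$ and $\mathcal C$ empty. Hypothesis (i) holds by Proposition~\ref{prop:quartic} for $W'$ and Lemma~\ref{lem:cut}. Hypothesis (ii) was just proved.

In cases (A) and (B), choose further general sets $P',Q'\subset H$ of sizes $u,s$. First apply Lemma~\ref{lem:horace} to $S_{m-1}$, with $y=x_0$ and $\mathcal C=P'+2_HQ'$. Hypothesis (i) concerns $s+j$ general double points and $u+e$ general simple points of $H$. These are $t_{m-1}$ conditions, and they are independent on $T_{m-1}$ by Theorem~\ref{thm:AH} and Lemma~\ref{lem:cut}. Thus $x_0L(P)$ is a limit of spaces
\begin{equation}\label{eq:mid}
S_{m-1}(P'+2_HQ'+2X'),\qquad X'\supseteq X,\quad|X'|=h+j+e,
\end{equation}
defined by independent conditions. Such spaces vary continuously with $X'$, so we may move the points of $X'$ off $H$.

Now apply Lemma~\ref{lem:horace} to $W$, with $\mathcal C$ empty and the sets $P',Q',X'$. Hypothesis (i) holds by the choice of $u,s$ and Lemma~\ref{lem:cut}. So $x_0$ times each space \eqref{eq:mid} is a limit of spaces $W(2Z)$ of the required kind. The same is then true of $x_0^2L(P)$.
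\end{proof}

\section{Determining the generating matrix}

\subsection{High ranks}\label{ss:high}

\begin{theorem}\label{thm:main}
If $n\ge2$ and $r\ge6(n+1)^2$, then
\[
\tf(n,r)=r(n+1),\qquad\tu(n,r)=r(n+1)+1 .
\]
\end{theorem}

We prove this through three lemmas, all under the hypotheses of the theorem. In the first, the passage from nodes to uniqueness follows Chiantini and Ciliberto \cite{CC}.

\begin{lemma}\label{lem:unique}
We have $\tu(n,r)\le r(n+1)+1$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:red} with $N=r$ and $\delta=1$, and fix $z\in X$. By (a), some member of $S_d(2X+2Q)\subseteq L$ has a node at $z$. The members without a node at $z$ form a closed cone, so by Lemma~\ref{lem:cut} the generator of $L(P)$ has a node at $z$. By (c), there is a set $Z$ of $r$ points such that $W(2Z)$ is spanned by one form $f_Z$, and $f_Z$ has a node at one point of $Z$. This is an open condition. By symmetry, for general $Z$ the form $f_Z$ has a node at every point of $Z$.

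Let $\Omega$ be the dense open set of tuples with this property and with all $\lambda_i\neq0$. On $\Omega$ the map $\Phi_M$ is an immersion, so the closure $\Sigma$ of its image is a hypersurface in $W^*$. A general $w\in\Sigma$ is a smooth point. By a dimension count, all its preimages lie in $\Omega$, and each gives a local analytic inverse of $\Phi_M$ on $\Sigma$.

Consider one preimage, with the point set $Z$. The tangent hyperplane of $\Sigma$ at $w$ is defined by $f_Z$. A nearby point of $\Sigma$, with the nearby set $Z'$, has the same tangent hyperplane if and only if $f_Z$ is singular on $Z'$. Nodes are isolated singular points, so this means $Z'=Z$. Thus, near $w$, the locus with this tangent hyperplane is the linear span of $\{\ev_v:v\in Z\}$. This span is therefore the same for all preimages of $w$. By the trisecant lemma it determines $Z$, and then $w$ determines the $\lambda_i$.
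\end{proof}

For the other two lemmas, apply Proposition~\ref{prop:red} with $N=r-1$ and $\delta=n+1$, so that $M=r(n+1)$.

\begin{lemma}\label{lem:degree}
The space $L(P)$ defines a dominant rational map $\PP^n\dashrightarrow\PP^n$ of degree at least two.
\end{lemma}

\begin{proof}
Write $P=\{p_1,\dots,p_j\}$. For $i=0,1,2$ let $L_i=L(p_1+\dots+p_{j-i})$, and let $\phi_i:\PP^n\dashrightarrow\PP^{n+i}$ be the map it defines. Let $Y_i$ and $D_i$ be the closures of the images of $\PP^n$ and $H$. By (b), $D_i$ spans $\PP^{n+i}$. For $i\ge1$, the map $\phi_{i-1}$ is $\phi_i$ followed by the projection from a general point of $D_i$.

Let $v\in H$ be general. Since $e+1\le n$, statement (a) applies to $X\cup Q\cup\{v\}$. So $L(2v)$ has dimension $j$ and contains a form with a node at $v$. By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:v}
L_0(2v)=0,\qquad\text{and some member of $L_2$ has a node at $v$.}
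\end{equation}
By openness, \eqref{eq:v} also holds for general $v\in\PP^n$. The first part says that $\phi_0$ is a local isomorphism at $v$. So $\phi_0$ is dominant, $\dim Y_i=n$ and $\dim D_i=n-1$. Suppose that $\phi_0$ is birational for general $P$.

\smallskip
\emph{The case $n=2$.}
Here $d\ge11$, so $h+e<\frac13\dim S_d<\binom{d-1}2$. By Theorem~\ref{thm:node}, $L$ contains a curve whose only singularities are nodes at $X\cup Q$. These points are independent on $S_{d-3}$. If the curve were a union of two curves, their intersection points would be dependent on $S_{d-3}$ by the Cayley--Bacharach theorem. So the curve is irreducible, of geometric genus $\binom{d-1}2-h-e>0$. It is not a limit of reducible or rational curves. By Lemma~\ref{lem:cut}, the general member of $L_0$ is then irreducible and not rational. This is impossible, because $\phi_0$ maps it birationally onto a line.

\smallskip
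\emph{The case $n\ge3$.}
Each $\phi_i$ is birational onto $Y_i$. Let $c\ge2$ be the degree of the hypersurface $Y_1$. Projection from a general point of $D_1$ is birational on $Y_1$, so that point has multiplicity $c-1$. If $c\ge3$, then $2(c-1)>c$, and $Y_1$ contains all secant lines of $D_1$. But $D_1$ is irreducible, nondegenerate and of codimension two, so its secant lines fill $\PP^{n+1}$. Hence $Y_1$ is a quadric.

Let $I$ be the space of quadrics containing $Y_2$, viewed as symmetric bilinear forms. By the last paragraph, a general $y\in D_2$ lies in the kernel of some nonzero $\beta_y\in I$. Suppose that $\dim I\le2$. As $D_2$ spans the space, a general $y'\in D_2$ is not in the kernel of $\beta_y$. So $\beta_y$ and $\beta_{y'}$ form a basis of $I$, and $\beta(y,y')=0$ for all $\beta\in I$. This holds for general, and hence for all, $y,y'\in D_2$. It forces $I=0$, which is false. Therefore $\dim I\ge3$.

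The quadrics in $I$ are irreducible. Two independent ones cut out a complete intersection of degree four, which has $Y_2$ as a component and lies on no third independent quadric. So $\deg Y_2\le3$. A nondegenerate variety of codimension two and degree at most three is a cubic rational normal scroll, possibly a cone \cite{EH}. It is swept out by linear spaces of dimension $n-1$.

For general $v$, a member of $L_2(2v)$ is a hyperplane tangent to $Y_2$ at $\phi_2(v)$, and it contains the linear space through that point. So this member vanishes on a smooth hypersurface germ through $v$, and its Hessian at $v$ has rank at most $2<n$. This contradicts \eqref{eq:v}.
\end{proof}

The last step is the link between uniqueness and tangential projections found by Mella \cite[Theorem~2.1]{Mel}. We give a direct argument.

\begin{lemma}\label{lem:two}
We have $\tf(n,r)=r(n+1)<\tu(n,r)$.
\end{lemma}

\begin{proof}
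By Lemma~\ref{lem:degree}, the map defined by $L(P)$ sends two distinct points of $\C^n$ to the same point, and is a local isomorphism at both. This property is stable under small perturbations of the space. By Proposition~\ref{prop:red}(c), there are therefore a set $Z\subset\C^n$ of $r-1$ points, distinct points $a,b\in\C^n\setminus Z$, and $\mu\ne0$, such that
\[
W(2Z+2a)=W(2Z+2b)=0,\qquad\ev_a=\mu\,\ev_b\ \text{ on }W(2Z).
\]
By \eqref{eq:terr}, the first equality gives $\tf(n,r)=r(n+1)$.

Let $\Phi'$ be the analogue of $\Phi_M$ with $r-1$ terms, and let $\omega$ be the tuple with the points $Z$ and all weights $1$. The functional $\ev_a-\mu\,\ev_b$ vanishes on $W(2Z)$, so it equals $d\Phi'_\omega(\eta_0)$ for some $\eta_0$. The map
\[
\Psi_\epsilon(\eta,\lambda,v)=\frac{\Phi'(\omega+\epsilon\eta)-\Phi'(\omega)}{\epsilon}+\lambda\,\ev_v
\]
is polynomial in $\epsilon$. We have $\Psi_0(0,1,a)=\Psi_0(\eta_0,\mu,b)=\ev_a$, and the differential of $\Psi_0$ is invertible at both points. So, for a small $\epsilon\ne0$, each point near $\ev_a$ has a preimage under $\Psi_\epsilon$ near each of them. Now
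\[
\Phi_M\big(\omega+\epsilon\eta,\,(\epsilon\lambda,v)\big)=\Phi'(\omega)+\epsilon\,\Psi_\epsilon(\eta,\lambda,v).
\]
Hence each point of a nonempty Euclidean open subset of $\C^M$ has two decompositions, with point sets near $Z\cup\{a\}$ and $Z\cup\{b\}$. Thus $\tu(n,r)>M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:unique} and~\ref{lem:two}.
\end{proof}

\begin{remark}
The bound on $r$ was used only in Step~1 of Proposition~\ref{prop:red}. So the conclusion of Theorem~\ref{thm:main} also holds if $n\ge5$ and $r(n+1)>\binom{n+5}5$, or if $n\ge21$ and $r(n+1)>\binom{n+4}4$.
\end{remark}

\subsection{Low ranks}

For small $r$, relations among the entries of degree at most two make the parameter count fail. The upper bound below is the classical method of simultaneous diagonalization \cite{LRA}, as in Example~\ref{ex:nie}.

\begin{theorem}\label{thm:low}
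If $2\le r\le n+1$, then
\[
\tf(n,r)=\tu(n,r)=r(n+1)+\binom n2-\binom{r-1}2 .
\]
\end{theorem}

\begin{proof}
The stated number $M$ is the position of $x_1x_{r-1}^2$ in \eqref{eq:order}. Put $x_0=1$. Let $A_0$ and $A_1$ be the matrices of the entries indexed by $x_ix_l$ and by $x_1x_ix_l$, for $0\le i,l\le n$. Then
\[
A_0=U\Lambda U^T,\qquad A_1=U\Lambda\Theta U^T,
\]
where $U$ has the columns $(1,v_i)$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Theta=\operatorname{diag}((v_i)_1)$. Let a hat denote the leading $r\times r$ block, and let $C=U\Lambda\hat U^T$ consist of the first $r$ columns of $A_0$.

The first $M$ entries include those of $A_0$ and $\hat A_1$. For a general tuple, $\hat A_0$ is invertible and $\hat A_1\hat A_0^{-1}=\hat U\Theta\hat U^{-1}$ has distinct eigenvalues. The same identity holds for every tuple in the fiber. It determines the columns of $\hat U$ up to order, since their first coordinates are $1$. Then $\hat A_0$ determines $\Lambda$, and $C$ determines $U$. So $\tu\le M$.

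For the lower bound, put $E=C\hat A_0^{-1}=U\hat U^{-1}$, whose top block is the identity. Then $A_0=E\hat A_0E^T$ and $A_1=E\hat A_1E^T$. The first $M-1$ entries lie in $A_0$ and in the rows $0,\dots,r-2$ of $A_1$. So they are rational functions of $C$ and of the rows $0,\dots,r-2$ of $\hat A_1$. The matrix $C$ has $r(n+1)-\binom r2$ distinct entries, and these rows have $\binom r2-1$ more. Hence the image of $\Phi_{M-1}$ has dimension less than $r(n+1)$, and $\tf\ge M$.
\end{proof}

\section{Examples}

\begin{exm}
Let $n=10$ and $r=800$. By Theorem~\ref{thm:main}, the generating matrix is a rational function of the first $8801$ entries, and not of the first $8800$. There are $8008$ entries of degree at most six. So the uniqueness theorem of \cite{COV} would require all $19448$ entries of degree at most seven.
\end{exm}

\begin{exm}
Let $n\ge2$ and $r\ge6(n+1)^2$. By Theorem~\ref{thm:main} and \eqref{eq:terr}, arbitrary values and gradients at $r$ general points of $\C^n$ are matched by a unique combination of the first $r(n+1)$ monomials. The list \eqref{eq:order} is increasing for a monomial order. For this order, the initial ideal of $r$ general double points is therefore spanned by all the later monomials. For simple points, the analogous statement holds in every monomial order (cf.\ \cite{CS}). The next example shows that double points behave differently.
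\end{exm}

\begin{exm}\label{ex:revlex}
List the monomials by degree, but within each degree put first those not divisible by $x_n$, as the graded reverse lexicographic listing does. Let $V$ be spanned by all monomials of degree at most four and the quintic monomials not divisible by $x_n$. These form an initial part of the new list, and
\[
\dim V=\binom{n+4}4+\binom{n+3}5,\qquad\dim\partial_nV=\binom{n+3}3 .
\]
Take $r=\binom{n+3}3+1$. The $r$ functionals $f\mapsto\partial_nf(v_i)$ are then dependent on $V$. By Terracini's lemma, the first $\dim V$ entries leave infinitely many decompositions. As $n\to\infty$, the ratio of $\dim V$ to $r(n+1)$ is asymptotic to $n/20$. For large $n$ this $r$ is in the range of Theorem~\ref{thm:main}, so the order \eqref{eq:order} needs only $r(n+1)+1$ entries.
\end{exm}

\begin{exm}
The exceptional cases of \cite{AH} give $\tf(n,r)>r(n+1)$ for
\[
(n,r)=(2,5),\ (3,9),\ (4,7),\ (4,14).
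\]
For instance, Theorem~\ref{thm:all} then gives $\tf(2,5)=16$. We do not know whether $\tf(n,r)=r(n+1)$ for all other pairs with $r\ge n+1$.
\end{exm}

\end{document}
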